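# A Short Proof of Tight Invariance-Aware Randomized Smoothing Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

Schuchardt and Günnemann determined the best randomized smoothing certificate for classifiers that are invariant under translations, rotations or both. The worst-case classifier thresholds a ratio of Gaussian kernels integrated over the group. Their proof computes the distribution of orbit representatives in coordinates, one group at a time. The general theory of invariant tests leads to the same result through cross-sections or quotient measures. We give a proof that never passes to the space of orbits. It consists of a double-counting identity and a pointwise inequality. It treats all three groups at once, holds in every dimension, and also covers reflections and permutations. In addition, we repair a divergent integral in the original statement and show that the threshold exists in all nontrivial cases.

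## 1 Introduction

Randomized smoothing certifies a prediction by finding the least robust classifier that is consistent with what is known about the model [2]. For models of point clouds and molecules, this knowledge often includes an invariance. Schuchardt and Günnemann [1] showed how to use it optimally. Their main result, Theorem 3, identifies the worst-case classifier for the translation group $T(D)$ and, when $D\in\{2,3\}$, for the rotation group $SO(D)$ and the roto-translation group $SE(D)$.

The answer is a single formula, but its derivation is long. Each input is first replaced by a representative of its orbit. Then, in four separate cases, one constructs coordinates, checks that they are injective almost everywhere, computes a Jacobian and recognizes a Haar measure in the result.

This raises a question: *Can the worst-case invariant classifier be found without describing the orbits at all?*

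It can. Representatives serve to count every orbit once. It is just as good to count every orbit with the same weight, and a very simple set achieves this. For rigid motions, take the point clouds whose centroid lies in a fixed ball. We call this set a *window*. Its moved copies cover all inputs equally, and the theorem follows by exchanging two integrals.

This paper contributes

- a short proof of Theorem 3 of [1], given in full in Appendix A,
- by the same proof, tight certificates in all dimensions and for reflections and permutations,
- a correction to the kernel printed in [1], and a proof that the threshold exists.

## 2 Related work

**Invariance-aware certificates.** The problem and its solution are due to [1], which builds on the black-box certificate of Cohen et al. [2]. Later work [3] studies robustness for equivariant tasks and gives conditions under which smoothing preserves equivariance.

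**Invariant tests.** A worst-case invariant classifier is a most powerful invariant test. The likelihood ratio of a maximal invariant has long been known to be a ratio of Haar integrals. This formula goes back to Stein [4]. It was proved with cross-sections by Wijsman [5], Koehn [6] and Bondar [7], and with quotient measures by Andersson [8]; see also [9, Theorem 5.9] and the account in [10]. Together with the Neyman–Pearson lemma [11], it implies Theorem 1 below. That deduction is short only because the formula contains the difficulty, and we do not use it. Two special cases have classical elementary proofs: averaging for finite or compact groups [9, 12], and taking differences for translations [13].

**Cut-off functions.** The ideas behind our proof have precedents. The indicator of the window is an explicit instance of the cut-off, or Bruhat, functions from the theory of quotient measures [14, Ch. VII, §2]. Measuring the motions that place a set over a given point is a basic device of integral geometry [15]. Weight functions and Tonelli's theorem were recently used to construct invariant two-sample tests for noncompact groups [16]. Our final inequality is the usual one from the proof of the Neyman–Pearson lemma. What we add is the observation that a ball provides the cut-off here, after which no quotient has to be constructed.

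## 3 Background

### 3.1 Randomized smoothing

Inputs are matrices in $\mathbb R^{N\times D}$, with Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Classifiers are measurable maps into a set $\mathbb Y$ of at least two labels. For fixed $\sigma>0$, we write $\mu_X$ for both the Gaussian distribution with mean $X$ and its density

$$\mu_X(Z)=(2\pi\sigma^2)^{-ND/2}\exp\left(-\|Z-X\|^2/(2\sigma^2)\right).$$

Smoothing a base classifier $g$ means predicting the label $y^*$ that $g$ is most likely to output under $\mu_X$. Let $p=\Pr_{Z\sim\mu_X}[g(Z)=y^*]$. The prediction is certified at a perturbed input $X'=X+\Delta$ if the probability of $y^*$ under $\mu_{X'}$ provably exceeds $1/2$.

### 3.2 Group invariance

Let a group $\mathbb T$ act on the inputs by $(t,Z)\mapsto t\circ Z$. The orbit of $Z$ is $[Z]_{\mathbb T}=\{t\circ Z\mid t\in\mathbb T\}$. A function is *invariant* if it is constant on every orbit.

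### 3.3 Haar measures

A right Haar measure is a nonzero Radon measure on a group that is preserved by all maps $t\mapsto ts$. Every locally compact group has one. It is unique up to a positive factor, and finite if the group is compact [17, §2.2].

## 4 Problem setting

We describe all groups in the same way. Let $\mathbb K$ be a compact group of linear isometries of $\mathbb R^{N\times D}$, and let $\mathbb L$ be a linear subspace with $k\mathbb L=\mathbb L$ for all $k\in\mathbb K$. The group $\mathbb T$ consists of the pairs $t=(k,B)\in\mathbb K\times\mathbb L$, acting by

$$t\circ Z=kZ+B. \tag{1}$$

The groups of [1] are the following, where a rotation $R$ acts by $Z\mapsto ZR^T$.

| $\mathbb T$ | $\mathbb K$ | $\mathbb L$ |
|---|---|---|
| $T(D)$ | trivial | $\{\mathbf 1_Nb^T : b\in\mathbb R^D\}$ |
| $SO(D)$ | $SO(D)$ | $\{0\}$ |
| $SE(D)$ | $SO(D)$ | $\{\mathbf 1_Nb^T : b\in\mathbb R^D\}$ |

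Let $dk$ be the Haar probability measure on $\mathbb K$. Let $dB$ be Lebesgue measure on $\mathbb L$, scaled so that the unit ball has measure one. For $\mathbb L=\{0\}$ this is a unit point mass. Since $(k,B)(k',B')=(kk',B+kB')$, the measure

$$d\eta(k,B)=dB\,dk$$

is a right Haar measure on $\mathbb T$. Any other differs by a factor that cancels in the ratios below, so we fix this one.

Suppose that $g$ is invariant. The *tight certificate* is the value of

$$\min_{h\in\mathbb H_{\mathbb T}}\ \Pr_{Z\sim\mu_{X'}}[h(Z)=y^*],\qquad 
\mathbb H_{\mathbb T}=\Big\{h\text{ invariant}\ \Big|\ \Pr_{Z\sim\mu_X}[h(Z)=y^*]\ge p\Big\}. \tag{2}$$

## 5 Tight gray-box certificates

We first solve (2) for all groups of the form (1), and then specialize the solution.

### 5.1 Certification methodology

An invariant classifier gives one label to a whole orbit. The relevant weight of an input $Z$ under $\mu_V$ should therefore be the density accumulated along its orbit,

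$$\beta_V(Z)=\int_{\mathbb T}\mu_V(t\circ Z)\,d\eta(t). \tag{3}$$

When $\mathbb T$ contains translations, $\beta_V$ has infinite total mass. We remedy this by restricting it to a subset of the inputs.

**Definition 1 (Window).** Let $\Pi$ be the orthogonal projection onto $\mathbb L$. The window is $\mathbb W=\{Z\mid\|\Pi Z\|\le1\}$.

For $T(D)$ and $SE(D)$, the map $\Pi$ replaces each point by the centroid, so $\mathbb W$ confines the centroid to a ball. For $SO(D)$, the window is the whole space. In every case, an input lies in $t\circ\mathbb W$ for a set of group elements $t$ of measure exactly one. Double counting then gives the following identity (proof in Appendix A.1).

**Lemma 1.** *For every $V\in\mathbb R^{N\times D}$ and every invariant measurable $\varphi:\mathbb R^{N\times D}\to[0,1]$,*

$$\mathbf E_{Z\sim\mu_V}[\varphi(Z)]=\int_{\mathbb W}\varphi(Z)\,\beta_V(Z)\,dZ.$$

Thus $\beta_X$ and $\beta_{X'}$ are ordinary probability densities on $\mathbb W$. Comparing them pointwise gives the main result (proof in Appendix A.2).

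**Theorem 1.** *Let $g$ be invariant under a group $\mathbb T$ of the form (1), such as $T(D)$, $SO(D)$ or $SE(D)$ with arbitrary $N$ and $D$. Let*

$$h^*(Z)=\mathbb 1\left[\frac{\beta_{X'}(Z)}{\beta_X(Z)}\le\kappa\right],\quad\text{with }\kappa\in\mathbb R\text{ such that }\ \mathbf E_{Z\sim\mu_X}[h^*(Z)]=p. \tag{4}$$

*Then*

$$\min_{h\in\mathbb H_{\mathbb T}}\ \Pr_{Z\sim\mu_{X'}}[h(Z)=y^*]=\mathbf E_{Z\sim\mu_{X'}}[h^*(Z)].$$

**Form of the kernel.** The translations can be integrated out of (3) explicitly (proof in Appendix B). Write $\tilde V=V-\Pi V$.

**Proposition 1.** *Let $\rho_V(Z)=\int_{\mathbb K}\exp(\langle kZ,\tilde V\rangle/\sigma^2)\,dk$. Then*

$$\frac{\beta_{X'}(Z)}{\beta_X(Z)}=\exp\left(\frac{\|\tilde X\|^2-\|\tilde X'\|^2}{2\sigma^2}\right)\frac{\rho_{X'}(Z)}{\rho_X(Z)}.$$

The theorem in [1] is printed with $\exp(\langle t\circ Z,X\rangle/\sigma^2)$ in place of $\mu_X(t\circ Z)$. For $SO(D)$, the printed integral is $\rho_X$. The constant in Proposition 1 is absorbed by $\kappa$, so Theorem 1 gives exactly the printed statement.

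For $T(D)$ and $SE(D)$, the printed statement needs a correction. Its integrand is the exponential of an affine function of $b\in\mathbb R^D$, so the integral is infinite for all $X$ and $Z$. The cause is the factor $\exp(-\|t\circ Z\|^2/(2\sigma^2))$, which is discarded as a constant although it depends on $b$. Equation (3) keeps this factor. This is the intended statement: the proof in [1] starts from the integral of $\mu_X$, its text describes the integrand as a Gaussian kernel, and we recover the resulting certificates in Sections 5.2 and 5.3.

**Existence of the threshold.** Like the original theorem, Theorem 1 takes a solution $\kappa$ of (4) as given. The next statement, which is not in [1], shows that this leaves no case open (proof in Appendix C).

**Proposition 2.** *If $X'\in[X]_{\mathbb T}$ or $p=1$, the minimum in (2) equals $p$. Otherwise, a threshold $\kappa$ satisfying (4) exists.*

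**Connection to prior work.** The earlier routes construct a reduced sample space and determine the distribution of the data on it. The table lists what each needs before likelihoods can be compared.

| Route | What has to be established |
|---|---|
| Original proof [1] | Reduction to canonical maps, four coordinate systems, their Jacobians, and Haar measure in these coordinates |
| Cross-sections [5–7] | A sufficiently regular cross-section, and a factorization of the measure along it |
| Quotient measures [8, 9] | Properness of the action, existence of a quotient measure, and densities on the orbit space |
| Elementary cases, chained for $SE(D)$ [12, 13] | A reduced sample for translations, its density, the induced rotation action, and recombination of the two integrals |
| This paper | All unit balls in $\mathbb L$ have the same volume |

For compact groups, Lemma 1 is the classical averaging identity. With the window, the same single computation also handles $T(D)$ and $SE(D)$. Degenerate point clouds, at which coordinates break down, need no special treatment. Gaussianity enters the proof of Theorem 1 only to ensure $0<\beta_V<\infty$.

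### 5.2 Translation invariance

For $T(D)$, the matrix $\tilde\Delta$ is the perturbation with its column means removed. Assume $\tilde\Delta\neq0$ and $0<p<1$. By Proposition 1, $h^*$ thresholds $\langle Z,\tilde\Delta\rangle$, or equivalently

$$U=\langle Z-X,\tilde\Delta\rangle/(\sigma\|\tilde\Delta\|).$$

This variable is normal with variance one. Its mean is $0$ under $\mu_X$ and $\|\tilde\Delta\|/\sigma$ under $\mu_{X'}$. With $\Phi$ the standard normal distribution function, we get $h^*=\mathbb 1[U\le\Phi^{-1}(p)]$ and the certificate

$$\Phi\left(\Phi^{-1}(p)-\|\tilde\Delta\|/\sigma\right).$$

This is the formula of [1, Theorem 4].

### 5.3 Roto-translation invariance

By Proposition 1, the threshold classifiers for $SE(D)$ and the pair $(X,X')$ are those for $SO(D)$ and the centered pair $(\tilde X,\tilde X')$. They are translation invariant, so centering the Gaussian means does not change their expectations. The $SE(D)$ certificate is therefore the $SO(D)$ certificate of the centered inputs, in agreement with [1, Section 6.5].

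### 5.4 Reflection and permutation invariance

Reflections and row permutations are linear isometries that preserve both choices of $\mathbb L$ in Section 4. We may thus take for $\mathbb K$ any closed subgroup of $S(N)\times O(D)$, acting by $Z\mapsto PZR^T$. Theorem 1 then gives tight certificates for the orthogonal group $O(D)$, the Euclidean group $E(D)$, the permutation group $S(N)$, and combinations such as $S(N)\times SE(D)$. Tight certificates for reflections and permutations were left open in [1, Section 7].

## 6 Limitations

Our contribution is the proof. The form of the optimal classifier is due to [1] and, in the language of testing, to the classical literature. The proof does not make certificates cheaper to evaluate: for $S(N)$, the function $\rho_V$ is an average of $N!$ terms. We also consider only groups of the form (1), which excludes scalings.

## 7 Conclusion

Tight invariance-aware certificates can be derived entirely in the input space. Restricted to a window, the group-integrated Gaussians are probability densities that reproduce the prediction probabilities of every invariant classifier. A pointwise comparison of these densities then identifies the worst case.

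## A Tight gray-box certificates

### A.1 Proof of Lemma 1

Each $k\in\mathbb K$ is orthogonal and preserves $\mathbb L$, so it commutes with $\Pi$. Hence, for $t=(k,B)$,

$$Z\in t\circ\mathbb W\iff\|\Pi k^{-1}(Z-B)\|\le1\iff\|\Pi Z-B\|\le1.$$

This condition leaves $k$ free and confines $B$ to a unit ball of $\mathbb L$. Thus $\eta\{t\mid Z\in t\circ\mathbb W\}=1$ for every $Z$, and

$$\int\varphi\,\mu_V\,dZ
=\int_{\mathbb T}\int_{t\circ\mathbb W}\varphi\,\mu_V\,dZ\,d\eta(t)
=\int_{\mathbb T}\int_{\mathbb W}\varphi(Z)\,\mu_V(t\circ Z)\,dZ\,d\eta(t)
=\int_{\mathbb W}\varphi\,\beta_V\,dZ.$$

The first and last equalities use Tonelli's theorem. The middle one substitutes $t\circ Z$ for $Z$, which preserves both Lebesgue measure and $\varphi$. ∎

### A.2 Proof of Theorem 1

The function $\beta_V$ is positive. It is finite, because $\|kZ+B-V\|\ge\|B+\Pi(kZ-V)\|$ bounds the integral over $B$ by a Gaussian integral whose value does not depend on $k$. It is invariant, because $\eta$ is right invariant.

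The classifier that outputs $y^*$ where $h^*=1$, and a fixed other label elsewhere, therefore belongs to $\mathbb H_{\mathbb T}$. It attains the claimed value.

Now let $h\in\mathbb H_{\mathbb T}$ and $\varphi=\mathbb 1[h=y^*]$. We may assume $\kappa\ge0$, since every $\kappa\le0$ gives $h^*=0$. At every input,

$$(\varphi-h^*)(\beta_{X'}-\kappa\beta_X)\ge0,$$

because both factors are nonpositive where $h^*=1$ and nonnegative where $h^*=0$. Integrating over $\mathbb W$ and applying Lemma 1 to $\varphi$ and $h^*$ gives

$$\mathbf E_{\mu_{X'}}[\varphi]-\mathbf E_{\mu_{X'}}[h^*]\ \ge\ \kappa\left(\mathbf E_{\mu_X}[\varphi]-p\right)\ \ge\ 0.\qquad∎$$

## B Proof of Proposition 1

Splitting into components orthogonal and parallel to $\mathbb L$ gives

$$\|kZ+B-V\|^2=\|k\tilde Z-\tilde V\|^2+\|B+\Pi(kZ-V)\|^2.$$

After integration over $B$, the second term contributes a constant factor to (3). The first term equals $\|\tilde Z\|^2+\|\tilde V\|^2-2\langle kZ,\tilde V\rangle$, because $k\Pi Z\in\mathbb L$ is orthogonal to $\tilde V$. Therefore

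$$\beta_V(Z)=C\exp\left(-\frac{\|\tilde Z\|^2+\|\tilde V\|^2}{2\sigma^2}\right)\rho_V(Z),$$

with $C>0$ independent of $V$ and $Z$. Dividing the expressions for $V=X'$ and $V=X$ proves the claim. ∎

## C Proof of Proposition 2

**Case 1: $X'=t\circ X$ for some $t\in\mathbb T$.** The isometry $t$ maps $\mu_X$ to $\mu_{X'}$. Every invariant classifier thus has the same prediction probabilities under both distributions. The minimum is $p$, attained by $g$.

**Case 2: $p=1$.** Every feasible classifier equals $y^*$ Lebesgue almost everywhere, so the minimum is $1$.

**Case 3: $X'\notin[X]_{\mathbb T}$ and $p<1$.** If $p=0$, take $\kappa=0$. Otherwise, by Proposition 1, it suffices to show that every level set of $\rho_{X'}/\rho_X$ is Lebesgue null. The distribution function of this ratio under $\mu_X$ is then continuous and takes every value in $(0,1)$.

We use two standard facts. A real analytic function on Euclidean space that vanishes on a set of positive measure vanishes identically [18]. The distribution of a bounded random vector is determined by its moment generating function [19, §§29–30].

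The function $\rho_V$ is the moment generating function of the bounded random matrix $k^{-1}\tilde V/\sigma^2$, with $k$ drawn from $dk$. In particular, it is real analytic. Suppose that $\rho_{X'}=a\rho_X$ on a set of positive measure. Then this holds everywhere, and evaluating at $Z=0$ gives $a=1$. Hence $k^{-1}\tilde X$ and $k^{-1}\tilde X'$ have the same distribution.

The orbits $\mathbb K\tilde X$ and $\mathbb K\tilde X'$ must therefore intersect, so $\tilde X'=k_0\tilde X$ for some $k_0\in\mathbb K$. This gives

$$X'=k_0X+(\Pi X'-k_0\Pi X)\in[X]_{\mathbb T},$$

a contradiction. ∎
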